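# Which Adaptive and Dynamic Regret Bounds Can Hold Simultaneously?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Lu and Yang (2020) showed that one online algorithm can have dynamic regret $O(\sqrt{|I|(\log s+P_I)})$ on every interval $I=[r,s]$. We determine how far the logarithmic term can be lowered, interval by interval. Assign each interval its own regret target $\lambda(I)\sqrt{|I|}$, and define the *price* of a round as the largest value of $e^{-\lambda(I)^2/2}/\sqrt{|I|}$ over the intervals containing it. Up to constant factors in the targets, they can be met simultaneously if and only if each target covers the total price of its own rounds. Dynamic regret can then be controlled on every interval at no further cost. When $\lambda([r,s])$ is nonincreasing in $s$, the characterization is exact up to an *additive* constant in $\lambda$. In particular, we obtain the optimal overhead for any prescribed set of starting times. For Cantor sets of starting times, it is bounded below dimension $1/2$, equals $\sqrt{2\ln\ln T}+O(1)$ at dimension $1/2$, and has order $\sqrt{\log T}$ above it.

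## 1 Introduction

In online convex optimization (OCO), a learner chooses points $\mathbf w_1,\dots,\mathbf w_T$ from a convex set $\Omega$, and sees a convex loss $f_t$ after choosing $\mathbf w_t$. Its dynamic regret on an interval $I=[r,s]$, against comparators $\mathbf u_r,\dots,\mathbf u_s\in\Omega$, is

$$
\text{D-R}_I=\sum_{t\in I}f_t(\mathbf w_t)-\sum_{t\in I}f_t(\mathbf u_t).
$$

This quantity is usually bounded in terms of the path-length $P_I=\sum_{t=r}^{s-1}\|\mathbf u_{t+1}-\mathbf u_t\|_2$. Taking $I=[T]$ gives the dynamic regret of Zinkevich (2003). Taking a fixed comparator and the worst interval of length $\tau$ gives the strongly adaptive regret $\text{SA-R}(T,\tau)$ of Daniely et al. (2015).

Zhang, Lu and Yang (2020) control both measures with one algorithm, AOA, which guarantees

$$
\text{D-R}_I=O\Big(\sqrt{|I|(\log s+P_I)}\Big)\quad\text{for every } I=[r,s]. \tag{1}
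$$

If $I$ were known in advance, the optimal bound would be $\Theta(\sqrt{|I|(1+P_I)})$. The logarithm is therefore the cost of serving many intervals at once. This cost does not depend only on how many intervals there are. For example, gradient descent with a fixed step size serves all intervals of one length with no logarithm. So which collections of intervals are expensive? If changes can occur only at certain times, how much of the logarithm remains? And does a sharper adaptive guarantee ever conflict with the optimal dependence on $P_I$?

In this paper, we answer these questions with one explicit function, the price of a round. We give an algorithm that meets arbitrary per-interval targets, up to the total price of the interval and an $O(\sqrt{|I|(1+P_I)})$ term. We then prove two matching lower bounds. The first applies to targets satisfying a monotonicity condition and is accurate up to an additive $O(\sqrt{|I|})$, so it determines leading constants. The second applies to all targets and is accurate up to constant factors. It uses an adversary that collects regret from nested intervals at all scales at once.

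As a special case, (1) improves to

$$
\sqrt{|I|\ln(s/|I|)}+O\Big(\sqrt{|I|(1+P_I)}\Big)
$$

for unit diameter and unit gradients, and the leading constant $1$ is optimal.

## 2 Related Work

We review the results on the two measures that are closest to ours, and then earlier work on trade-offs between regret bounds.

### 2.1 Dynamic Regret

Zinkevich (2003) analyzed online gradient descent (OGD) against moving comparators. Zhang, Lu and Zhou (2018) established the minimax rate $\Theta(\sqrt{T(1+P_{[T]})})$ by aggregating OGD over a grid of step sizes. Pasteris et al. (2024) obtained switching regret without logarithmic factors for all segmentations of the horizon. These guarantees concern the total over all rounds, so poor performance on one interval may be offset elsewhere.

### 2.2 Adaptive Regret

Adaptive regret goes back to Hazan and Seshadhri (2009). Daniely et al. (2015) proved $\text{SA-R}(T,\tau)=O(\sqrt\tau\log T)$, and Jun et al. (2017) reduced this to $O(\sqrt{\tau\log T})$. Dynamic regret on every interval was obtained by Zhang, Lu and Yang (2020) and Cutkosky (2020). More efficient and problem-dependent versions are due to Zhao et al. (2025) and Xie et al. (2026). Wang et al. (2026) showed that optimal interval regret does not by itself imply optimal dynamic regret, although an algorithm for the former can be converted into one for the latter.

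The closest result is that of Aggarwal (2026), who studies heavy-tailed gradient noise. With exact gradients, his upper bound is $O(\sqrt{|I|(1+\log(T/|I|)+P_I)})$. He also proves, by a change of measure, that a logarithmic factor is needed in the noise term for learners that keep the optimal full-horizon rate. In these bounds the overhead depends only on the length of the interval, and is determined up to constant factors.

### 2.3 Trade-offs between Regret Bounds

For prediction with expert advice under the mix loss, Adamskiy et al. (2016) characterized the achievable adaptive regret bounds and showed that Fixed Share is optimal. Our results can be viewed as a counterpart for Lipschitz convex losses. To our knowledge, no characterization of general per-interval bounds was available in this setting.

On a single interval, a very small regret to one expert forces a larger regret to the other (Cover, 1965; Even-Dar et al., 2008; Kapralov and Panigrahy, 2011; Koolen, 2013). Our Lemma 3 is this classical argument, repeated over disjoint intervals. The idea of stacking asymmetric two-expert rules across time scales comes from Kapralov and Panigrahy (2011) and Daniely and Mansour (2019), and was used for OCO by Zhang et al. (2022). We use the same architecture with a new rule, built on the CUSUM statistic of Page (1954). Lemma 5 adapts the selection of sparse families used in harmonic analysis (see Lerner and Nazarov, 2019).

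## 3 Our Results

We present the algorithm first, and then the two lower bounds.

**Assumption 1.** Each $f_t$ is convex, and its gradients on $\Omega$ have norm at most $G$.

**Assumption 2.** The set $\Omega\subset\mathbb R^d$ is compact and convex, with diameter $D>0$.

We normalize $D=G=1$. To restore units, multiply all regret bounds by $DG$ and replace $P_I$ with $P_I/D$. All results, including the lower bounds, hold for every such $\Omega$.

For a possibly randomized algorithm $\mathcal A$, let $R_{\mathcal A}(I)$ be its worst-case expected regret on $I$ against a fixed comparator. The worst case is over comparators and loss sequences fixed in advance. Note that $R_{\mathcal A}(I)\le |I|$.

A *profile* $\lambda$ assigns a value $\lambda(I)\in[0,\infty]$ to each interval $I\subseteq[T]$. It is *attainable* if some algorithm satisfies $R_{\mathcal A}(I)\le\lambda(I)\sqrt{|I|}$ for all $I$. The value $\infty$ means that nothing is required on $I$. The *price* of round $t$ and the *packing constant* of $\lambda$ are

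$$
\rho_\lambda(t)=\max_{I\ni t}\frac{e^{-\lambda(I)^2/2}}{\sqrt{|I|}},
\qquad
K(\lambda)=\max_{J}\frac1{\sqrt{|J|}}\sum_{t\in J}\rho_\lambda(t),
$$

where $I$ and $J$ range over the intervals of $[T]$. We write $[x]_+=\max(x,0)$, and say that $I$ has *level* $k$ if $2^{k-1}<|I|\le2^k$.

### 3.1 The Upper Bound

All components of the algorithm receive the linear loss $\langle\mathbf g_t,\cdot\rangle$, where $\mathbf g_t=\nabla f_t(\mathbf w_t)$.

**Mixing two sequences.** Given $\mathbf v_t,\mathbf y_t\in\Omega$, let $x_t=\langle\mathbf g_t,\mathbf v_t-\mathbf y_t\rangle\in[-1,1]$. The mixture $(1-p_t)\mathbf v_t+p_t\mathbf y_t$ has regret $-p_tx_t$ to $\mathbf v_t$, and regret $(1-p_t)x_t$ to $\mathbf y_t$. The *plain mixer* with parameter $m$ chooses $p_t$ by running OGD on $[0,1]$ with losses $-px_t$ and step size $1/\sqrt m$.

**Windows.** For $0\le k\le\lceil\log_2T\rceil$ and $i\ge0$, define the window

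$$
W_{k,i}=[\,i2^k+1,\ (i+2)2^k\,],
$$

whose length is $m=2^{k+1}$. Windows with the same $k$ and the same parity of $i$ are disjoint, and we call them a *layer*. An interval $I=[r,s]$ of level $k$ is assigned to $W_{k,i}$ with $i=\lfloor(r-1)/2^k\rfloor$. This window contains $I$, and $m/4<|I|\le m/2$.

Let $\lambda_W$ be the smallest $\lambda(I)$ among the intervals assigned to $W$. We discard $W$ if there are no such intervals or if $\lambda_W=\infty$. Otherwise, we set $\nu_W=\lceil\lambda_W\rceil+3$.

**Experts.** A window of length $m=2^{k+1}$ runs OGD instances $\mathbf o^0,\dots,\mathbf o^k$, where $\mathbf o^i$ has step size $2^i/\sqrt m$. Set $\mathbf y^k=\mathbf o^k$. For $i<k$, let $\mathbf y^i$ combine $\mathbf o^i$ and $\mathbf y^{i+1}$ through a plain mixer with parameter $m$. The expert of the window is $\mathbf y^0$.

**Gates.** Mixing each expert in with a plain mixer would cost $\sqrt m$ per window, which long intervals cannot afford. We use Algorithm 1 instead, in which $\phi(z)=e^z-1-z$.

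> **Algorithm 1** Gate$(m,\nu)$
>
> 1. Set $\Theta=\{j/\sqrt m: j=1,\dots,2\nu\}$ and $\epsilon=e^{-\nu^2/2}/(2\nu^2)$. Set $z_{1,\theta}=0$ for $\theta\in\Theta$.
> 2. **for** $t=1,\dots,m$ **do**
> 3. &emsp;Compute $Z_t=1+\epsilon\sum_{\theta\in\Theta}\phi(z_{t,\theta})$.
> 4. &emsp;If $Z_t\ge e^{4\nu}$, raise the *alarm*: leave the loop, and use a plain mixer with parameter $m$ in rounds $t,\dots,m$.
> 5. &emsp;Output $p_t=\dfrac{\epsilon\sqrt m}{4\nu Z_t}\sum_{\theta\in\Theta}(e^{z_{t,\theta}}-1)\tanh\theta$.
> 6. &emsp;Receive $x_t$, and set $z_{t+1,\theta}=[z_{t,\theta}+\theta x_t-\theta^2/2]_+$ for $\theta\in\Theta$.

Step 6 accumulates evidence that the expert has recently been the better choice. Step 5 turns this evidence into a weight. By the time the alarm is raised in Step 4, these weights have earned almost exactly what is needed to pay for the plain mixer.

The full method, Adaptive Online learning with a prescribed Profile (AOP), is given in Algorithm 2.

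> **Algorithm 2** AOP$(\lambda)$
>
> 1. **for** $t=1,\dots,T$ **do**
> 2. &emsp;For each window $W$ starting at $t$, start its expert and Gate$(|W|,\nu_W)$.
> 3. &emsp;Let $\mathbf v$ be an arbitrary point of $\Omega$.
> 4. &emsp;For each window $W\ni t$, from longest to shortest, record $\mathbf v_{t,W}=\mathbf v$ and set $\mathbf v\leftarrow(1-p_{t,W})\mathbf v+p_{t,W}\mathbf y_{t,W}$.
> 5. &emsp;Submit $\mathbf w_t=\mathbf v$ and observe $\mathbf g_t$.
> 6. &emsp;For each window $W\ni t$, pass $\mathbf g_t$ to its expert and $x_{t,W}=\langle\mathbf g_t,\mathbf v_{t,W}-\mathbf y_{t,W}\rangle$ to its gate.

In Step 4, $\mathbf y_{t,W}$ and $p_{t,W}$ are the outputs of the expert and the gate of $W$, and ties in length are broken by parity. Each round takes one gradient, $O(\log^2T)$ OGD updates, and $O(\nu_W)$ scalar operations per active gate.

**Theorem 1.** *Under Assumptions 1 and 2, for any profile $\lambda$, any interval $I$ and any comparator sequence, AOP satisfies*

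$$
\text{D-R}_I\le\big(\lambda(I)+40\big)\sqrt{|I|}+\sum_{t\in I}\rho_\lambda(t)+8\sqrt{|I|P_I}.
$$

One choice of profile gives the improvement of (1).

**Corollary 1.** *There is an algorithm that does not know $T$ and satisfies, for every $I=[r,s]$ and every comparator sequence,*

$$
\text{D-R}_I\le\sqrt{|I|\ln(s/|I|)}+O\big(\sqrt{|I|}\big)+8\sqrt{|I|P_I}.
$$

### 3.2 The First Lower Bound

Call a profile *regular* if $\lambda([r,s])$ is nonincreasing in $s$ for each $r$. Examples are $\sqrt{\ln T}$, $\sqrt{\ln(T/|I|)}$, $\sqrt{\ln(s/|I|)}$, and every function of the starting time $r$ alone.

**Theorem 2.** *Under Assumptions 1 and 2, let $\lambda$ be a regular profile.*

1. *If $K(\lambda)\le1$, then $\lambda+41$ is attainable.*
2. *If $\lambda$ is attainable, then $K(\lambda+8)\le1$.*

Suppose now that changes can occur only at the times in a nonempty set $S\subseteq[T]$. Let $\kappa(S)$ be the infimum of all $\kappa$ for which some algorithm has regret at most $\kappa\sqrt{|I|}$ on every interval $I$ starting in $S$. Define

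$$
d_S(t)=\min\{t-r+1: r\in S,\ r\le t\},\qquad
K_S=\max_J\frac1{\sqrt{|J|}}\sum_{t\in J}\frac1{\sqrt{d_S(t)}},
$$

with $\min\emptyset=\infty$. For $T=b^N$, let $S_b$ be the Cantor set of rounds $t$ such that $t-1$ has only the digits $0$ and $1$ in base $b$.

**Corollary 2.** *For every nonempty $S\subseteq[T]$,*

$$
\sqrt{2\ln K_S}-8\ \le\ \kappa(S)\ \le\ \sqrt{2\ln K_S}+41 .
$$

*In particular, we have the following values.*

| Starting times | Number of starting times | $\kappa(S)$ |
|---|---|---|
| $[T]$ | $T$ | $\sqrt{\ln T}+O(1)$ |
| $S_3$ | $T^{0.63\ldots}$ | $\sqrt{\log_3(4/3)\ln T}+O(1)$ |
| $S_4$ | $T^{1/2}$ | $\sqrt{2\ln\ln T}+O(1)$ |
| $S_5$ | $T^{0.43\ldots}$ | $O(1)$ |

**Remark.** The first row says that the minimax value of $\max_\tau\text{SA-R}(T,\tau)/\sqrt\tau$ is $\sqrt{\ln T}+O(1)$. Hence the leading constant in Corollary 1 cannot be reduced. A uniform prior over starting times gives an overhead of order $\sqrt{\log|S|}$, which is $\sqrt{\log T}$ in all four rows. The last row shows that polynomially many starting times can nevertheless be served at constant overhead.

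### 3.3 The Second Lower Bound

Without regularity, a bounded packing constant is no longer necessary, because long intervals may have generous targets. The general condition compares the total price of each interval with its own target.

A target of at least $|I|$ holds automatically and should not affect prices. Accordingly, we define

$$
\lambda^+(I)=\begin{cases}9\lambda(I)+24,&\text{if } 9\lambda(I)+24<\sqrt{|I|},\\ \infty,&\text{otherwise.}\end{cases}
$$

The profiles $\lambda^+$ and $9\lambda+24$ impose the same requirements on an algorithm.

**Theorem 3.** *Under Assumptions 1 and 2, let $\lambda$ be any profile.*

1. *If $\sum_{t\in J}\rho_\lambda(t)\le\lambda(J)\sqrt{|J|}$ for all $J$, then $2\lambda+40$ is attainable.*
2. *If $\lambda$ is attainable, then for all $J$,*
$$
\sum_{t\in J}\rho_{\lambda^+}(t)\le(\lambda(J)+1)\sqrt{|J|}\le\lambda^+(J)\sqrt{|J|}.
$$

Every algorithm has $R_{\mathcal A}(I)=\Omega(\sqrt{|I|})$, so Theorem 3 characterizes the attainable profiles up to universal constant factors. It also shows that no adaptive guarantee conflicts with dynamic regret.

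**Corollary 3.** *For every algorithm $\mathcal A$, there is a profile with which AOP satisfies, for every interval and every comparator sequence,*

$$
\text{D-R}_I\le10R_{\mathcal A}(I)+65\sqrt{|I|}+8\sqrt{|I|P_I}.
$$

Our last example shows that costs accumulate across nested scales. For $T=4^N$, let $\mathcal N$ be the smallest family that contains $[T]$ and contains the first and last quarters of each of its members of length greater than one.

**Corollary 4.** *The smallest $\kappa$ for which regret $\kappa\sqrt{|I|}$ is achievable on all $I\in\mathcal N$ simultaneously is $\Theta(\sqrt{\log\log T})$.*

**Remark.** Disjoint members of $\mathcal N$ inside a member $J$ always satisfy $\sum_i\sqrt{|I_i|}\le\sqrt{|J|}$. Adding up the regret of disjoint members therefore cannot give more than a constant lower bound.

## 4 Analysis

We repeatedly use $\sum_{i\ge0}2^{-i/2}<3.5$. For an interval $B=[\alpha,\beta]$ and $t\in B$, let $\Delta_B(t)=\min(t-\alpha+1,\beta-t+1)$. Then

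$$
\sum_{t\in B}\Delta_B(t)^{-1/2}\le2\sum_{i=1}^{|B|}i^{-1/2}\le4\sqrt{|B|}. \tag{2}
$$

### 4.1 Proof of Theorem 1

We need one guarantee for the expert and one for the gate.

**Lemma 1.** *If $I$ is assigned to $W$, then for any comparator sequence,*

$$
\sum_{t\in I}\langle\mathbf g_t,\mathbf y_{t,W}-\mathbf u_t\rangle\le5\sqrt{|I|}+8\sqrt{|I|P_I}.
$$

**Lemma 2.** *Let $m,\nu\ge1$ be integers, and let $x_1,\dots,x_m\in[-1,1]$. Then Gate$(m,\nu)$ outputs $p_t\in[0,1]$, and for every $I=[r,s]\subseteq[m]$,*

$$
-\sum_{t\in I}p_tx_t\le\frac{|I|}{\sqrt m}e^{-\nu^2/2}+\sqrt m\,\mathbf 1\{r>1\}. \tag{3}
$$

*If $|I|\ge m/4$, then also*

$$
\sum_{t\in I}(1-p_t)x_t\le(\nu+14)\sqrt{|I|}. \tag{4}
$$

Assume $\lambda(I)<\infty$, and let $I$ be assigned to the window $W$ of length $m$. By convexity and Step 4 of Algorithm 2,

$$
\text{D-R}_I\le\sum_{t\in I}\langle\mathbf g_t,\mathbf y_{t,W}-\mathbf u_t\rangle
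+\sum_{t\in I}(1-p_{t,W})x_{t,W}
+\sum_{V}\ \sum_{t\in I\cap V}(-p_{t,V}x_{t,V}), \tag{5}
$$

where $V$ ranges over the windows in layers processed after $W$. All of them have $|V|\le m$.

Lemma 1 bounds the first sum. Since $\nu_W\le\lambda(I)+4$, inequality (4) bounds the second by $(\lambda(I)+18)\sqrt{|I|}$. We split the third sum into two parts.

*Windows not contained in $I$.* In each layer, at most two such windows meet $I$, and at most one of them starts before $I$. By (3) and $\nu_V\ge3$, they contribute at most $(1+2e^{-9/2})\sqrt{|V|}\le1.1\sqrt{|V|}$ together. There are two layers of each length, so the total is at most

$$
1.1\cdot7\sqrt m\le16\sqrt{|I|}.
$$

*Windows contained in $I$.* Let $j=\lceil\lambda_V\rceil$, and choose an interval $I_V$ assigned to $V$ with $\lambda(I_V)\le j$. By (3) and $|I_V|>|V|/4$, the window contributes at most

$$
\sqrt{|V|}\,e^{-(j+3)^2/2}\le4e^{-(j+3)^2/2}\sum_{t\in I_V}|V|^{-1/2}.
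$$

Fix $t$ and $j$, and consider the windows with $\lceil\lambda_V\rceil=j$ and $t\in I_V$. Each satisfies

$$
|V|^{-1/2}\le|I_V|^{-1/2}\le e^{j^2/2}\rho_\lambda(t).
$$

There are at most two of each length, so their values of $|V|^{-1/2}$ sum to at most $7e^{j^2/2}\rho_\lambda(t)$. The total contribution is therefore at most

$$
28\sum_{j\ge0}e^{-3j-9/2}\sum_{t\in I}\rho_\lambda(t)\le\sum_{t\in I}\rho_\lambda(t).
$$

Substituting into (5) and using $5+18+16\le40$ proves the theorem. ∎

### 4.2 Proof of Lemma 1

We recall the analysis of Zinkevich (2003). OGD with step size $\eta$ satisfies

$$
\langle\mathbf g_t,\mathbf o_t-\mathbf u_t\rangle\le\frac{\|\mathbf o_t-\mathbf u_t\|_2^2-\|\mathbf o_{t+1}-\mathbf u_t\|_2^2}{2\eta}+\frac\eta2 .
$$

Since the diameter is one, replacing $\mathbf u_t$ by $\mathbf u_{t+1}$ changes $\|\mathbf o_{t+1}-\mathbf u_t\|_2^2$ by at most $2\|\mathbf u_{t+1}-\mathbf u_t\|_2$. Summing over any interval $I$ gives

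$$
\sum_{t\in I}\langle\mathbf g_t,\mathbf o_t-\mathbf u_t\rangle\le\frac{1+2P_I}{2\eta}+\frac{\eta|I|}2. \tag{6}
$$

In particular, a plain mixer has regret at most $\sqrt m$ to each of its inputs, on every interval of length at most $m$.

Choose $i$ with $2^i\le\sqrt{1+2P_I}<2^{i+1}$. Since $1+2P_I\le2|I|\le2^{k+1}$, we have $i\le k$. At most $i+1\le2^i$ mixers lie between $\mathbf y^0$ and $\mathbf o^i$. By (6), the regret of $\mathbf y^0$ on $I$ is at most

$$
\sqrt m\Big(2^i+\frac{1+2P_I}{2^{i+1}}+2^{i-1}\Big)\le\frac52\sqrt{m(1+2P_I)}\le5\sqrt{|I|}+8\sqrt{|I|P_I}. \qquad ∎
$$

### 4.3 Proof of Lemma 2

Let $a$ be the round of the alarm, with $a=\infty$ if there is none. Since $Z_1=1$, we have $a>1$. The inequality $2z\le e^z$ gives

$$
e^z-1\le2\phi(z)+1. \tag{7}
$$

Together with $\tanh\theta\le2\nu/\sqrt m$, this shows that for $t<a$,

$$
0\le p_t\le\frac{\epsilon\sum_\theta\phi(z_{t,\theta})+\epsilon\nu}{Z_t}\le1.
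$$

*The potential.* For $|x|\le1$ and $\theta>0$, convexity gives

$$
e^{\theta x}\le(1+x\tanh\theta)\cosh\theta\le(1+x\tanh\theta)e^{\theta^2/2}.
$$

We also have $0\le\theta-\tanh\theta\le\theta^2/2$, because the derivative $\tanh^2\theta$ is at most $\theta$. Since $\phi([y]_+)\le\phi(y)$ for all $y$,

$$
\begin{aligned}
\phi\big([z+\theta x-\theta^2/2]_+\big)
&\le e^z(1+x\tanh\theta)-1-z-\theta x+\theta^2/2\\
&\le\phi(z)+(e^z-1)x\tanh\theta+\theta^2 .
\end{aligned}
$$

Define $\Psi_t=\frac{\sqrt m}{4\nu}\ln Z_t\ge0$ and $\gamma=e^{-\nu^2/2}/\sqrt m$. We use concavity of the logarithm, $Z_t\ge1$, and $\sum_\theta\theta^2\le8\nu^3/m$. For $t<a$, they give

$$
\Psi_{t+1}-\Psi_t\le\frac{\sqrt m}{4\nu}\cdot\frac{Z_{t+1}-Z_t}{Z_t}\le p_tx_t+\gamma. \tag{8}
$$

Note that $\Psi_1=0$, that $\Psi_t<\sqrt m$ in the rounds $t<a$, and that $\Psi_a\ge\sqrt m$ if the alarm is raised.

*Proof of (3).* If $r\ge a$, then $r>1$, and the guarantee of the plain mixer suffices. If $s<a$, then (8) gives the bound $\Psi_r+\gamma|I|$. If $r<a\le s$, then (8) and the plain mixer give

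$$
-\sum_{t\in I}p_tx_t\le\Psi_r-\Psi_a+\gamma|I|+\sqrt m\le\Psi_r+\gamma|I|.
$$

In the last two cases, $\Psi_r\le\sqrt m\,\mathbf 1\{r>1\}$.

*Proof of (4).* In a round $t<a$, inequality (7) and $Z_t<e^{4\nu}$ imply

$$
e^{z_{t,\theta}}\le2+\frac{2e^{4\nu}}\epsilon\le6\nu^2e^{\nu^2/2+4\nu}\le e^{\nu^2/2+6\nu}.
$$

Write $\tau=|I|$, and take $\theta=\lceil\nu\sqrt{m/\tau}\rceil/\sqrt m$. Since $m/4\le\tau\le m$, we have $\theta\in\Theta$ and $\nu/\sqrt\tau\le\theta\le(\nu+1)/\sqrt\tau$.

Let $[r,s']$ be the part of $I$ before the alarm, if this part is nonempty. Step 6 gives $z_{s',\theta}\ge\theta\sum_{t=r}^{s'-1}x_t-\theta^2\tau/2$. Hence

$$
\sum_{t=r}^{s'}x_t\le1+\frac{\nu^2/2+6\nu}\theta+\frac{\theta\tau}2\le(\nu+8)\sqrt\tau .
$$

By (3), $-\sum_{t=r}^{s'}p_tx_t\le2\sqrt m$. The rounds from the alarm onward add at most $\sqrt m$ to the left side of (4). Finally, $3\sqrt m\le6\sqrt\tau$. ∎

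### 4.4 Proof of Corollary 1

Define a profile on all finite intervals of positive integers by

$$
\lambda([r,s])=\begin{cases}\sqrt{\ln(s/|I|)},&r\ge2|I|,\\ \infty,&\text{otherwise.}\end{cases}
$$

Then $\rho_\lambda(t)\le1/\sqrt t$. Every window $W_{k,0}$ is discarded, so only windows with $2^k<t$ are active in round $t$. Thus AOP runs without a horizon, and the proof of Theorem 1 applies unchanged. For $r\ge2|I|$, it gives

$$
\text{D-R}_I\le\sqrt{|I|\ln(s/|I|)}+42\sqrt{|I|}+8\sqrt{|I|P_I}. \tag{9}
$$

If $r<2|I|$, then $s<3|I|$. Cut $I$ at the points $r_0=2$ and $r_{h+1}=r_h+\lfloor r_h/2\rfloor$. Round 1 contributes at most 1. Every other piece $I'\subseteq[r_h,r_{h+1}-1]$ is covered by (9), which bounds its regret by $O(\sqrt{r_h})+8\sqrt{|I'|P_{I'}}$.

Since $r_{h+1}\ge4r_h/3$, the first terms sum to $O(\sqrt s)=O(\sqrt{|I|})$. By the Cauchy–Schwarz inequality, the second terms sum to at most $8\sqrt{|I|P_I}$. ∎

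### 4.5 Proof of Theorem 2

Part 1 follows from Theorem 1. For Part 2, we begin with a reduction to one dimension that is shared by both lower bounds.

Choose $\mathbf e_0,\mathbf e_1\in\Omega$ at distance one, and let $q(\mathbf w)=\langle\mathbf w-\mathbf e_0,\mathbf e_1-\mathbf e_0\rangle$. Since the diameter is one, $q(\mathbf w)\in[0,1]$ on $\Omega$. We use the losses

$$
f_t(\mathbf w)=\tfrac12-x_t\big(q(\mathbf w)-\tfrac12\big),\qquad x_t\in\{-1,0,1\}.
$$

Fix an algorithm and write $R=R_{\mathcal A}$. The mean $q_t=\mathbb E[q(\mathbf w_t)]$ over its internal randomness is a deterministic function of $x_1,\dots,x_{t-1}$. For a set $A$ of rounds, define

$$
X_A=\sum_{t\in A}x_t,\qquad L_A=-\sum_{t\in A}x_t\big(q_t-\tfrac12\big).
$$

The expected regrets on $I$ against $\mathbf e_0$ and $\mathbf e_1$ are $L_I-X_I/2$ and $L_I+X_I/2$. So every sequence satisfies

$$
L_I+|X_I|/2\le R(I). \tag{10}
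$$

Let $\sigma_n$ be a sum of $n$ independent uniform signs, and let $c(n,B)=\mathbb E[\sigma_n-B]_+$.

**Lemma 3.** *If $I_1,\dots,I_M$ are disjoint subintervals of $J$, then $R(J)\ge\sum_ic(|I_i|,R(I_i))$.*

**Lemma 4.** *Let $b\ge0$, $\mu=b+5$ and $n\ge4\mu^2$. Then*

$$
c(n,b\sqrt n)\ge5\sqrt n\exp\Big(-\frac{\mu^2}2-\frac{\mu^4}{2n}\Big).
$$

Suppose the algorithm attains the regular profile $\lambda$. Fix an interval $J$ and an integer $j\ge1$, and put $\mu=j+5$. Let $\mathcal F_j=\{I:\lambda(I)\le j\}$, and let $\ell_j(t)$ be the length of the shortest member containing $t$, or $\infty$ if there is none. By regularity, $\mathcal F_j$ is closed under extending an interval to the right within $[T]$. We claim that

$$
\sum_{t\in J}\ell_j(t)^{-1/2}\le4\mu^3e^{\mu^2/2}\sqrt{|J|}. \tag{11}
$$

Call a member of $\mathcal F_j$ *long* if its length is at least $\mu^4$. Scan $J$ from left to right, closing a block as soon as it contains a long member. This produces closed blocks $B_1,\dots,B_M$ and a possibly empty remainder $B_{M+1}$.

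*The sum within a block.* Let $B=[\alpha,\beta]$ be a block or the remainder. Then $[\alpha,\beta-1]$ contains no long member. Take $t\in B$ and $I=[r,s]\in\mathcal F_j$ with $t\in I$. The interval $[r,r+\mu^4|I|-1]$ contains $t$. It cannot lie inside $[\alpha,\beta-1]$, since it would then be a long member. Hence $\mu^4|I|\ge\Delta_B(t)$, and (2) gives

$$
\sum_{t\in B}\ell_j(t)^{-1/2}\le4\mu^2\sqrt{|B|}. \tag{12}
$$

This proves (11) when $M=0$.

*The sum over blocks.* Suppose $M\ge1$. Let $r_i$ be the start of a long member inside $B_i$, and let $r_{M+1}=1+\max J$. The intervals $I_i=[r_i,r_{i+1}-1]$ are disjoint long members of $\mathcal F_j$. Their union also belongs to $\mathcal F_j$. Applying Lemma 3 to this union, and then Lemma 4 with $b=j$, gives

$$
j\sqrt{|J|}\ \ge\ \sum_{i=1}^Mc\big(|I_i|,j\sqrt{|I_i|}\big)\ \ge\ 3e^{-\mu^2/2}\sum_{i=1}^M\sqrt{|I_i|}.
$$

We have $B_i\subseteq I_{i-1}\cup I_i$ for $2\le i\le M$, and $B_{M+1}\subseteq I_M$. Therefore

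$$
\sum_{i=1}^{M+1}\sqrt{|B_i|}\le\sqrt{|J|}+2\sum_{i=1}^M\sqrt{|I_i|}\le\mu e^{\mu^2/2}\sqrt{|J|}.
$$

Together with (12), this proves (11).

Finally, an interval with finite $\lambda(I)$ belongs to $\mathcal F_j$ for $j=\lfloor\lambda(I)\rfloor+1$, and then $\lambda(I)+8\ge j+7=\mu+2$. It follows that

$$
\sum_{t\in J}\rho_{\lambda+8}(t)\le\sum_{j\ge1}e^{-(j+7)^2/2}\sum_{t\in J}\ell_j(t)^{-1/2}
\le\sqrt{|J|}\sum_{\mu\ge6}4\mu^3e^{-2\mu-2}\le\sqrt{|J|}. \qquad ∎
$$

### 4.6 Proof of Lemma 3

Fix an interval $I$ and any history before it. Let $Y=L_I-X_I/2=-\sum_{t\in I}x_tq_t$, and let $Y^*$ be its maximum over the sign sequences on $I$.

Under uniform signs, $\mathbb EY=0$, so $Y^*\ge0$. By (10), $Y\le R(I)-X_I$. Thus

$$
Y\le Y^*-[X_I-R(I)]_+
$$

for every sign sequence. Taking expectations gives $Y^*\ge c(|I|,R(I))$.

Now choose maximizing signs on $I_1,\dots,I_M$ in time order, and set $x_t=0$ elsewhere. The regrets against $\mathbf e_0$ add up, which proves the lemma. ∎

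### 4.7 Proof of Lemma 4

Let $\mathbb P$ be the uniform law on $n$ signs. Let $\mathbb Q$ be the law of independent signs with mean $\delta=(\mu-2)/\sqrt n\le1/2$. By Chebyshev's inequality, the event

$$
H=\{(b+1)\sqrt n\le\sigma_n\le\mu\sqrt n\}
$$

has $\mathbb Q(H)\ge3/4$. Since $\operatorname{artanh}\delta\le\delta+\delta^3/2$, on $H$ we have

$$
\begin{aligned}
\ln\frac{d\mathbb Q}{d\mathbb P}
&=\frac n2\ln(1-\delta^2)+\sigma_n\operatorname{artanh}\delta\\
&\le-\frac{(\mu-2)^2}2+\mu(\mu-2)+\frac{\mu^4}{2n}
=\frac{\mu^2}2-2+\frac{\mu^4}{2n}.
\end{aligned}
$$

The lemma follows from $c(n,b\sqrt n)\ge\sqrt n\,\mathbb P(H)$ and $3e^2/4>5$. ∎

### 4.8 Proof of Corollary 2

Let $\lambda$ equal $\kappa$ on the intervals starting in $S$, and $\infty$ elsewhere. This profile is regular, and $K(\lambda)=e^{-\kappa^2/2}K_S$. Since $K_S\ge1$, Theorem 2 gives both inequalities.

For $S=[T]$, we have $d_S\equiv1$ and $K_S=\sqrt T$.

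For $S=S_b$ with fixed $b\ge3$, let $A_i=\sum_{t\le b^i}d_S(t)^{-1/2}$, so that $A_0=1$. The interval $[1,b^{i+1}]$ consists of two copies of $[1,b^i]$, followed by $(b-2)b^i$ rounds outside $S$. Those rounds contribute between $(b-2)b^{(i-1)/2}$ and $2b^{(i+1)/2}$. Hence $A_{i+1}=2A_i+\Theta(b^{i/2})$, and

$$
A_i=\Theta\Big(b^{i/2}\sum_{h=0}^i(2/\sqrt b)^h\Big).
$$

An interval $J$ with $b^{i-1}<|J|\le b^i$ is covered by at most two aligned blocks of length $b^i$. Each block is either a copy of $[1,b^i]$, contributing $A_i$, or disjoint from $S$, contributing at most $2b^{i/2}$. Taking $J=[T]$ gives a matching lower bound. Therefore

$$
K_S=\Theta\Big(\sum_{h=0}^N(2/\sqrt b)^h\Big).
$$

For $b=3,4,5$, this is $\Theta((4/3)^{N/2})$, $\Theta(N)$ and $\Theta(1)$, respectively. ∎

### 4.9 Proof of Theorem 3

Part 1 follows from Theorem 1. For Part 2, we keep the notation of Section 4.5.

A family $\mathcal G$ of intervals is *laminar* if any two members are nested or disjoint. For $I\in\mathcal G$, let $E_I$ be the set of rounds of $I$ that lie in no smaller member. These sets are pairwise disjoint.

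**Lemma 5.** *Let $\mathcal F$ be a family of intervals in $[T]$, and let $\ell(t)$ be the length of its shortest member containing $t$. There is a laminar $\mathcal G\subseteq\mathcal F$ with $|E_I|\ge|I|/2$ for all $I\in\mathcal G$, and*

$$
\sum_t\ell(t)^{-1/2}\le384\sum_{I\in\mathcal G}\sqrt{|I|}.
$$

**Lemma 6.** *Let $\mathcal G$ be a laminar family of subintervals of $J$, and let $B_I\ge\max(R(I),1)$ for $I\in\mathcal G$. Then*

$$
R(J)\ge\sum_{I\in\mathcal G}c(|E_I|,2B_I).
$$

Suppose the algorithm attains $\lambda$, and fix $J$. For an integer $j\ge1$, put $\mu_j=3j+5$ and

$$
\mathcal F_j=\{I\subseteq J:\ \lambda(I)\le j,\ |I|\ge8\mu_j^2\}.
$$

Let $\ell_j$ and $\mathcal G$ be given by Lemma 5 for this family, and take $B_I=j\sqrt{|I|}$. For $I\in\mathcal G$, the number $n=|E_I|$ satisfies $n\ge4\mu_j^2$ and $2B_I\le3j\sqrt n$. Lemma 4 with $b=3j$ gives

$$
c(n,2B_I)\ge3\sqrt{|I|}\,e^{-\mu_j^2}.
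$$

Lemmas 5 and 6 then imply

$$
\sum_{t\in J}\ell_j(t)^{-1/2}\le128\,e^{\mu_j^2}R(J). \tag{13}
$$

Consider $t\in J$ and an interval $I\ni t$ with $\lambda^+(I)<\infty$.

- If $I\subseteq J$, take $j=\lfloor\lambda(I)\rfloor+1$. Then $3\mu_j\le\lambda^+(I)<\sqrt{|I|}$, so $I\in\mathcal F_j$.
- If $I\not\subseteq J$, then $|I|\ge\Delta_J(t)$, and we use $\lambda^+(I)\ge24$.

Consequently,

$$
\rho_{\lambda^+}(t)\le\sum_{j\ge1}e^{-9\mu_j^2/2}\ell_j(t)^{-1/2}+e^{-288}\Delta_J(t)^{-1/2}.
$$

Summing over $t\in J$, and using (13) and (2), we obtain

$$
\sum_{t\in J}\rho_{\lambda^+}(t)\le R(J)+\sqrt{|J|}\le(\lambda(J)+1)\sqrt{|J|}. \qquad ∎
$$

### 4.10 Proof of Lemma 5

Write $w(\mathcal H)=\sum_{I\in\mathcal H}\sqrt{|I|}$. We thin the family in three steps.

*Step 1.* At each level, select a maximal disjoint subfamily of $\mathcal F$. Let $\mathcal G_1$ be the union of these selections. If $\ell(t)<\infty$, a shortest member containing $t$ meets a selected interval $I$ of the same level $k$. Charge $t$ to $I$. At most $3\cdot2^k$ rounds are charged to $I$, and each has $\ell(t)>2^{k-1}$. Hence

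$$
\sum_t\ell(t)^{-1/2}\le6\,w(\mathcal G_1).
$$

*Step 2.* Process $\mathcal G_1$ from the highest level to the lowest. Delete an interval if it meets a retained interval of higher level without being contained in it. The remaining family $\mathcal G_2$ is laminar.

An interval deleted because of $I$ contains an endpoint of $I$, so there are at most two such intervals at each lower level. If $I$ has level $k$, their weight is at most $2\sum_{k'<k}2^{k'/2}\le7\sqrt{|I|}$. Thus $w(\mathcal G_1)\le8w(\mathcal G_2)$.

*Step 3.* Process $\mathcal G_2$ from the lowest level to the highest. Delete an interval if the retained intervals inside it cover more than half of it. The remaining family $\mathcal G$ satisfies $|E_I|\ge|I|/2$. Each deleted $I$ satisfies

$$
\sqrt{|I|}\le2\sum_{I'\in\mathcal G,\ I'\subsetneq I}\frac{|I'|}{\sqrt{|I|}}.
$$

A fixed $I'$ of level $k'$ lies in at most one member of $\mathcal G_2$ at each level $k>k'$. That member has length greater than $2^{k-k'-1}|I'|$. The total charge to $I'$ is therefore at most $7\sqrt{|I'|}$, so $w(\mathcal G_2)\le8w(\mathcal G)$.

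The three factors multiply to $384$. ∎

### 4.11 Proof of Lemma 6

We define a random sequence. Independently for each $I\in\mathcal G$, draw the signs on $E_I$ uniformly, conditioned on

$$
|X_{E_I}|\le2B_I.
$$

This event has positive probability, and the conditional law is symmetric. Set $x_t=0$ outside the members of $\mathcal G$.

Write $c_I=c(|E_I|,2B_I)$. We prove by induction on $|I|$ that, for every $I\in\mathcal G$ and every fixed history before $I$,

$$
\mathbb E[L_I]\ge\sum_{I'\in\mathcal G,\ I'\subseteq I}c_{I'}. \tag{14}
$$

Call the maximal members strictly inside $I$ its *children*. There may be none. Fix an arbitrary sign vector $\xi$ on $E_I$, whether or not it satisfies the conditioning, and denote its sum by $X(\xi)$. Draw the signs inside the children as prescribed, and write $\mathbb E_\xi$ for the resulting expectation.

The signs inside a child are independent of all rounds before that child. We may thus apply the induction hypothesis to each child, conditionally on its past, and obtain

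$$
\mathbb E_\xi[L_{I\setminus E_I}]\ge\sum_{I'\in\mathcal G,\ I'\subsetneq I}c_{I'}\ge0. \tag{15}
$$

By symmetry, $\mathbb E_\xi[X_{I\setminus E_I}]=0$, so $\mathbb E_\xi|X_I|\ge|X(\xi)|$. Let $h(\xi)=\mathbb E_\xi[L_{E_I}]$. Taking expectations in (10) and using (15) gives

$$
h(\xi)\le B_I-|X(\xi)|/2\qquad\text{for every }\xi. \tag{16}
$$

Now let $\xi$ be uniform, without conditioning. For each $t\in E_I$, the sign $x_t$ is then independent of $q_t$, and so $\mathbb E\,h(\xi)=0$. Let $H$ be the event $|X(\xi)|\le2B_I$. By (16) and symmetry,

$$
\mathbb E[h(\xi)\mathbf 1_H]=-\mathbb E[h(\xi)\mathbf 1_{H^c}]\ge\mathbb E\big[\,|X(\xi)|/2-B_I\,\big]_+=c_I .
$$

Since $c_I\ge0$, it follows that $\mathbb E[h(\xi)\mid H]\ge c_I$. Adding (15) proves (14).

Finally, apply (14) to each maximal member of $\mathcal G$. This gives $\mathbb E[L_J]\ge\sum_{I\in\mathcal G}c_I$, while $L_J\le R(J)$ by (10). ∎

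### 4.12 Proofs of Corollaries 3 and 4

For Corollary 3, take $\lambda(I)=R_{\mathcal A}(I)/\sqrt{|I|}$ and run AOP with $\lambda^+$. If $\lambda^+(I)$ is finite, Theorem 1 and Part 2 of Theorem 3 give the stated bound. Otherwise,

$$
\text{D-R}_I\le|I|\le9R_{\mathcal A}(I)+24\sqrt{|I|}.
$$

For Corollary 4, let $\lambda$ equal $\kappa$ on $\mathcal N$, and $\infty$ elsewhere. A member $I$ of length $4^i$, with $i\ge1$, has $|E_I|=4^i/2$. Each of these rounds has price $2^{-i}e^{-\kappa^2/2}$. Inside a member $J$, each such length therefore contributes a total price of $\frac12e^{-\kappa^2/2}\sqrt{|J|}$. The members of length one contribute $e^{-\kappa^2/2}\sqrt{|J|}$. Theorem 1 with $\kappa=\sqrt{2\ln(1+N/2)}$ gives the upper bound.

Conversely, suppose $\lambda$ is attainable, and put $\kappa'=9\kappa+24$. We may assume $\kappa'\le2^{N/2}$. Then $\lambda^+=\kappa'$ on all members of length $4^i$ with $i>N/2$. Part 2 of Theorem 3, applied to $J=[T]$, yields

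$$
\frac N4e^{-\kappa'^2/2}\le\kappa+1.
$$

Hence $\kappa=\Omega(\sqrt{\log N})=\Omega(\sqrt{\log\log T})$. ∎

## 5 Conclusion and Future Work

We have characterized the interval regret bounds that one OCO algorithm can satisfy simultaneously. Each guarantee places a price on the rounds it covers, and each interval must pay for its own rounds. For regular profiles, this determines the attainable bounds up to an additive $O(\sqrt{|I|})$. For arbitrary profiles, it determines them up to constant factors. In both cases, the optimal path-length term can be added on every interval.

Two questions remain. First, we do not determine leading constants for irregular profiles. The nested adversary of Lemma 6 is symmetric, which doubles the threshold relative to Lemma 3, and we have not established whether this loss is necessary. Second, our additive constants are large and have not been optimized. Finding the exact $O(\sqrt{|I|})$ term would matter at realistic horizons, where it is comparable to the leading term or larger.
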